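# When Henkin's ω-Rule Suffices for Logic Programs with Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong equivalence of answer set programs with counting has been characterized by a deductive system with two infinitary rules: Henkin's ω-rule for integers, and a similar rule for arbitrary terms. We determine when the second rule can be dropped. The answer depends on the order chosen on the countable set of terms. The logic of here-and-there with counting, extended by Henkin's rule alone, is complete for strong equivalence if and only if the terms below the integers and the terms above them form finite or $\aleph_0$-categorical orders. It is complete for safe programs if and only if every infinite interval of these two orders contains a copy of the rationals. For programs without upper bounds on counts it is always complete. When the other terms follow the integers in a decidable well-order, one axiom can replace the second rule if the order type is below $\omega^\omega$. From $\omega^\omega$ on, no sound set of axioms enumerable relative to true arithmetic can replace it.

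## 1 Introduction

Two logic programs are strongly equivalent when either can be substituted for the other, inside any larger program, without changing the stable models (Lifschitz et al. 2001). One way to establish this relation is to translate both programs into first-order sentences and prove their equivalence in an extension of intuitionistic logic. The method was developed for the language mini-GRINGO (Lifschitz 2021; Fandinno and Lifschitz 2023) and for MGC, its extension by the counting aggregate (Lifschitz 2022).

Fandinno and Lifschitz (2025) define a deductive system $\mathit{HT}_\#$ that is sound for strong equivalence of MGC programs, and a system $\mathit{HT}^\omega_\#$ that is also complete. The latter has two rules with infinitely many premises:

$$
\frac{\Gamma\Rightarrow F(n)\ \text{ for all integers } n}{\Gamma\Rightarrow\forall N\,F(N)}
\qquad\qquad
\frac{\Gamma\Rightarrow F(t)\ \text{ for all precomputed terms } t}{\Gamma\Rightarrow\forall X\,F(X)}
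$$

We call the first *Henkin's rule*, after Henkin (1954), and the second the *general ω-rule*. Can the completeness theorem be improved by dropping the second? This is plausible. Counts are integers, the only built-in structure on the other terms is a linear order, and every first-order truth about that order is already an axiom.

Consider, however, the constraint

$$
\leftarrow p(X)\land l<X\land X<u \tag{1}
$$

and the constraint

$$
\leftarrow p(X)\land l<X\land X<u\land \mathit{count}\{Y: p(Y)\land l<Y\land Y<X\}\le 0. \tag{2}
$$

The first says that $p$ has no element between $l$ and $u$, and the second says that it has no least element there. Suppose that $l$ and $u$ lie above the integers and the terms between them have order type $\omega$. This is so for the terms $f(0)$ and $f(a)$ under the order of the ASP-Core-2 standard (Calimeri et al. 2020). Then (1) and (2) are strongly equivalent, but we will see that Henkin's rule does not suffice to prove it.

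The definition of MGC leaves the order of terms largely open, and we classify all countable choices. After the review in Section 2, we define in Section 3 the extension $\mathit{HT}^{\mathbb Z}_\#$ of $\mathit{HT}_\#$ by Henkin's rule. It is complete, under every order, for programs without upper bounds on counts. Section 4 identifies the orders under which it is complete for all programs, and Section 5 does the same for safe programs. The alphabetical order of symbolic constants meets the second criterion but not the first. Section 6 asks whether additional axioms can make up for the missing rule, and finds the threshold $\omega^\omega$ for decidable well-orders placed above the integers. Earlier work is discussed in Section 7, and proofs are collected in the appendix.

## 2 Background

Sections 2.1 and 2.2 follow Fandinno and Lifschitz (2025), except for the definition of safety.

### 2.1 Programs

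The set $T$ of *precomputed terms* contains numerals, infinitely many symbolic constants, and possibly other symbols. We identify numerals with integers and assume throughout that $T$ is countable. It is linearly ordered so that the integers are contiguous and have their usual order. Thus

$$T=T^-+\mathbb Z+T^+,$$

where $T^-$ and $T^+$ consist of the terms below and above the integers.

Terms are built from precomputed terms and variables by arithmetic operations and the interval operation. For given values of its variables, a term has finitely many values. An operation yields only integers, and yields nothing on a non-integer argument. A rule has an atom, an atom in braces, or nothing as its head. Its body is a conjunction of literals, comparisons, and aggregate atoms

$$\mathit{count}\{\mathbf X:\mathbf L\}\ge t,\qquad \mathit{count}\{\mathbf X:\mathbf L\}\le t,$$

where $\mathbf L$ is a conjunction of literals and comparisons. We call these atoms *lower bounds* and *upper bounds*. Their conjunction is written with $=$. A variable is *local* if it occurs only inside aggregate elements $\mathbf X:\mathbf L$, and *global* otherwise. A program is a finite set of rules in which all counted variables $\mathbf X$ are local.

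Our notion of safety is modeled on ASP-Core-2. A variable $Y$ is *bound* by a conjunction if the conjunction has as a member

- an atom, not preceded by *not*, with the argument $Y$, or
- $Y=t$ or $t=Y$, where the variables of $t$ are already bound, or
- $\mathit{count}\{\mathbf X:\mathbf L\}=Y$.

A rule is *safe* if its body binds its global variables and, with these regarded as bound, each $\mathbf L$ binds its own local variables. A program is safe if its rules are.

### 2.2 Deductive systems

The signature $\sigma_0$ has a sort *general* and a subsort *integer*. It contains the precomputed terms, arithmetic functions, comparisons, and the program predicates $p/n$. The letters $M,N$ are integer variables. The signature $\sigma_2$ adds predicates $\mathit{Start}_F$, $\mathit{Atleast}_F$ and $\mathit{Atmost}_F$ for each formula $F(\mathbf X;\mathbf V)$ over $\sigma_0$, where $\mathbf X$ are the counted variables and $\mathbf V$ are parameters.

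The translation $\tau^*$ turns a rule into the universal closure of an implication from its body to its head. A literal or comparison in the body is asserted for some values of its terms, with *not* read as $\neg$. A head is asserted for all values of its terms, with $\{A\}$ read as $A\lor\neg A$. A lower bound asserts $\mathit{Atleast}_F(\mathbf V,Z)$ for some value $Z$ of $t$. Here $F$ translates $\mathbf L$, with the uncounted local variables quantified existentially. Upper bounds use $\mathit{Atmost}_F$ instead. The sentence $\tau^*\Pi$ is the conjunction of the translations of the rules of $\Pi$.

The system $\mathit{HT}_\#$ extends intuitionistic logic with equality over $\sigma_2$ by

- the schemas $F\lor(F\to G)\lor\neg G$ and $\exists X(F\to\forall X\,F)$ of the logic of here-and-there;
- the set $\mathit{Std}$ of all true sentences over $\sigma_0$ without program predicates;
- induction on nonnegative integers;
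- the *counting axioms*, which are the universal closures of

$$
\begin{aligned}
&N\le 0\to \mathit{Start}_F(\mathbf X,\mathbf V,N),\qquad \mathit{Start}_F(\mathbf X,\mathbf V,1)\leftrightarrow F,\\
&N>0\to\big(\mathit{Start}_F(\mathbf X,\mathbf V,N+1)\leftrightarrow F\land\exists\mathbf W(\mathbf X<\mathbf W\land \mathit{Start}_F(\mathbf W,\mathbf V,N))\big),\\
&\mathit{Atleast}_F(\mathbf V,Y)\leftrightarrow\exists\mathbf XN(\mathit{Start}_F(\mathbf X,\mathbf V,N)\land N\ge Y),\\
&\mathit{Atmost}_F(\mathbf V,Y)\leftrightarrow\forall\mathbf XN(\mathit{Start}_F(\mathbf X,\mathbf V,N)\to N\le Y).
\end{aligned}
$$

Tuples are compared lexicographically. The system $\mathit{HT}^\omega_\#$ has both ω-rules and does not use $\mathit{Start}$. All its axioms are provable in $\mathit{HT}_\#$ (Fandinno and Lifschitz 2025, Theorem 2).

### 2.3 Linear orders

An *interval* of a linear order $L$ is a set $(a,b)=\{x\in L:a<x<b\}$, where $a<b$ belong to $L\cup\{-\infty,+\infty\}$. It is *bounded* if $a,b\in L$. Orders and intervals may be empty, and "countable" includes "finite." By $A\cdot B$ we denote the result of replacing each point of $B$ by a copy of $A$. Elementary equivalence is denoted by $\equiv$.

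We call a countable order *tame* if its intervals fall into finitely many isomorphism classes, and *wild* otherwise. Tame orders are exactly those that are finite or $\aleph_0$-categorical (Lemma 4). They were classified by Rosenstein (1969). The order $\mathbb Q$ of the rationals is tame, and every infinite well-order is wild.

By the *alphabetical order* we mean the case when $T^-$ is empty and $T^+$ is the set of identifiers in dictionary order. The immediate successor of an identifier is obtained by appending the least character. The resulting blocks of type $\omega$ are densely ordered, with a first block and no last block. So $T^+$ has type $\omega\cdot(1+\mathbb Q)$. It is wild, because it has finite intervals of every size.

## 3 Deductive system $\mathit{HT}^{\mathbb Z}_\#$

The system $\mathit{HT}^{\mathbb Z}_\#$ is $\mathit{HT}_\#$, in natural deduction form, extended by Henkin's rule. It contains both $\mathit{HT}_\#$ and the result of deleting the general ω-rule from $\mathit{HT}^\omega_\#$. Our incompleteness results therefore apply to those two systems as well.

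If $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$ is provable in $\mathit{HT}^{\mathbb Z}_\#$, then $\Pi_1$ and $\Pi_2$ are strongly equivalent (Lemma 1). A system is *complete* for a class of programs if it proves this formula for all strongly equivalent $\Pi_1,\Pi_2$ in the class.

**Theorem 1.** *Under every order of precomputed terms, $\mathit{HT}^{\mathbb Z}_\#$ is complete for programs without upper bounds.*

See Appendix A.3 for the proof. The theorem covers all mini-GRINGO programs, so the need for a second ω-rule arises only with counting.

## 4 Completeness for all programs

Let $\Pi_\bot$ be the program consisting of the constraint $\leftarrow 0=0$.

**Theorem 2.** *The system $\mathit{HT}^{\mathbb Z}_\#$ is complete for all programs iff both $T^-$ and $T^+$ are tame. Moreover, there are two programs, independent of the order, such that whenever $T^-$ or $T^+$ is wild, one of them is strongly equivalent to $\Pi_\bot$ but the equivalence is not provable in $\mathit{HT}^{\mathbb Z}_\#$.*

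The proof is in Appendices A.4 and A.5. Provability in $\mathit{HT}^{\mathbb Z}_\#$ amounts to equivalence over all countable elementary extensions of $T$ that keep the integers standard. We show that a wild order has an extension in which elementarily equivalent bounded intervals are isomorphic, and an extension in which this fails. Each alternative can be described by a program.

For the alphabetical order there is a short counterexample. Let $a$ be the least identifier, and consider the program

$$
\begin{aligned}
&\leftarrow \mathit{count}\{X,Y:s(X,Y)\}\le 0,\\
&\leftarrow s(X,Y)\land \mathit{count}\{Z:s(Z,X)\}\le 0,\\
&\leftarrow s(X,Y)\land X<a,\\
&\leftarrow s(X,Y)\land Y\le X,\\
&\leftarrow s(X,Y)\land X<Z\land Z<Y.
\end{aligned}
\tag{3}
$$

A model of (3) yields an infinite sequence of identifiers, each the immediate predecessor of the previous one. No such sequence exists, so (3) is strongly equivalent to $\Pi_\bot$. But there are arbitrarily long finite sequences of this kind, and by compactness some elementary extension has an infinite one. By Lemma 1, the equivalence is not provable.

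## 5 Completeness for safe programs

The last rule of (3) is unsafe. This cannot be avoided under the alphabetical order, in which every infinite interval of $T^+$ contains a copy of $\mathbb Q$.

**Theorem 3.** *The system $\mathit{HT}^{\mathbb Z}_\#$ is complete for safe programs iff every infinite interval of $T^-$ and of $T^+$ has a subset isomorphic to $\mathbb Q$.*

See Appendix A.6 for the proof. The criterion fails if the ground functional terms of ASP-Core-2 are admitted as precomputed terms, and the safe rules (1) and (2) are then a counterexample. They are strongly equivalent because $(l,u)$ is well-ordered. By compactness, that interval contains an infinite descending sequence in some elementary extension. Taking this sequence as the extent of $p$, we satisfy (2) but not (1). By Lemma 1, their equivalence is not provable.

## 6 Replacing the general ω-rule by axioms

In this section $T^-$ is empty. A set $\Delta$ of sentences over $\sigma_2$ is *sound* if it holds in all here-and-there interpretations that interpret terms, arithmetic and comparisons in the standard way and satisfy the counting axioms.

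The set $\mathit{Std}$ contains no sentences with counting predicates, and adding such a sentence sometimes restores completeness. Let $P_0(X)$ be $\forall N(N<X)$. Let $P_{k+1}(X)$ say that $X$ satisfies $P_k$ and has no immediate predecessor among the terms satisfying $P_k$. By $\mathit{Fin}_k$ we denote

$$
\forall X\big(P_k(X)\to\exists YN(P_{k+1}(Y)\land Y\le X\land \mathit{Atmost}_{G}(X,Y,N))\big),
$$

where $G(Z;X,Y)$ is $P_k(Z)\land Y<Z\land Z<X$.

**Theorem 4.** *Let $T^-$ be empty. In each of the following cases the given sentence is sound, and adding it to $\mathit{HT}^{\mathbb Z}_\#$ makes the system complete for all programs:*

*(a) $\mathit{Fin}_0$, for the alphabetical order;*

*(b) $\mathit{Fin}_0\land\dots\land\mathit{Fin}_{n-1}$, if $T^+$ is a well-order of type less than $\omega^n$.*

Part (b) cannot be extended to larger decidable well-orders, even with infinitely many axioms that may mention program predicates. In calling an order *decidable* we assume that the terms form a decidable set of strings, with the usual numerals. *True arithmetic* is the first-order theory of $(\mathbb N,+,\times)$.

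**Theorem 5.** *Let $T^-$ be empty, and let $T^+$ be a decidable well-order of type at least $\omega^\omega$. If $\Delta$ is sound and recursively enumerable relative to true arithmetic, then $\mathit{HT}^{\mathbb Z}_\#+\Delta$ is incomplete, even for safe programs.*

These theorems are proved in Appendices A.7 and A.8. The type $\omega^\omega$ arises, for instance, if symbolic constants have order type $\omega$ and their tuples are admitted as terms, compared first by length and then lexicographically.

## 7 Comparison with earlier work

The completeness theorems of Fandinno and Lifschitz (2023, 2025) use an ω-rule for each sort. Theorems 1–4 give cases in which one rule is enough, and Theorems 2, 3 and 5 show where this improvement stops. The closest negative result is the incompleteness of the finitary system HTA for mini-GRINGO (Lifschitz 2021, Section 6). Its proof uses nonstandard integers, which Henkin's rule excludes. All our countermodels have standard integers.

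Several tools come from the theory of linear orders. Lemma 4 is essentially due to Rosenstein (1969). Rubin (1974) proved that a complete theory of linear order has either one or continuum many countable models, and replacing an interval by an elementarily equivalent one is a standard technique in that area. Theorem 2 needs a different statement: the two models must extend a given order, and one fixed property must separate them.

Lemma 6 is a weak form of constructions by Watnick (1984) and Ash (1991). Lemma 7 is a form of known lower bounds on index sets of computable ordinals (see Ash and Knight 2000), proved in the style of Harrington's "workers" method. We prove Lemmas 4, 6 and 7 for the reader's convenience and claim no novelty for them.

## 8 Conclusion

Whether strong equivalence of programs with counting needs one ω-rule or two depends on the order of terms. The table summarizes four cases, with $T^-$ empty.

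| Order of $T^+$ | $\mathit{HT}^{\mathbb Z}_\#$ for safe programs | $\mathit{HT}^{\mathbb Z}_\#$ for all programs | Additional axioms |
|---|---|---|---|
| $\mathbb Q$ | complete | complete | not needed |
| alphabetical | complete | incomplete | one suffices |
| well-order below $\omega^\omega$ | incomplete | incomplete | one suffices |
| decidable well-order, at least $\omega^\omega$ | incomplete | incomplete | no set as in Theorem 5 suffices |

Theorems 2 and 3 classify all countable orders. For replacement by axioms we have an exact answer only for decidable well-orders, and the general case remains open.

## Appendix A: Proofs

We use the *composition theorem*: the first-order theory of a finite ordered sum of structures, with parameters, is determined by the theories of the summands (Feferman and Vaught 1959).

### A.1 Domains and valuations

A *domain* is a countable linear order $U=U^-+\mathbb Z+U^+$. To evaluate a formula over $U$, let general variables range over $U$ and integer variables over $\mathbb Z$, with standard arithmetic. Unless stated otherwise, the constants of the formula belong to $U$ and denote themselves.

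A domain $U\supseteq T$ is an *elementary extension* of $T$ if $U^-$ and $U^+$ are elementary extensions of the orders $T^-$ and $T^+$. This holds iff $U$ satisfies $\mathit{Std}$. One direction follows from the composition theorem, and the other by relativizing formulas to the two definable parts.

A *valuation over $U$* is a pair $\langle\mathcal X,\mathcal Y\rangle$ of sets of atoms $p(\mathbf u)$ with arguments in $U$, such that $\mathcal X\subseteq\mathcal Y$. It describes a Kripke model with two worlds, "here" and "there." It is *total* if $\mathcal X=\mathcal Y$, and then satisfaction is classical.

The counting axioms define $\mathit{Start}$ by recursion on a standard integer, and the other two predicates explicitly. So every valuation has a unique extension to $\sigma_2$ satisfying them, and we identify it with this extension. Call $\mathbf x$ a *solution* in a world if $F(\mathbf x;\mathbf v)$ holds in that world. For $n>0$, induction shows that $\mathit{Start}_F(\mathbf x,\mathbf v,n)$ holds iff $\mathbf x$ begins an increasing sequence of $n$ solutions. Consequently:

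- $\mathit{Atleast}_F(\mathbf v,y)$ holds in a world iff, for some integer $n\ge y$, that world has at least $n$ solutions;
- $\mathit{Atmost}_F(\mathbf v,y)$ holds, in either world, iff $n\le y$ for every integer $n$ such that the there-world has at least $n$ solutions.

Programs $\Pi_1,\Pi_2$ are *equivalent over $U$* if $\tau^*\Pi_1$ and $\tau^*\Pi_2$ are satisfied by the same valuations over $U$. Equivalently, all these valuations satisfy $\tau^*\Pi_1\leftrightarrow\tau^*\Pi_2$.

**Lemma 1.** *(a) Two programs are strongly equivalent iff they are equivalent over $T$.*

*(b) A sentence is derivable from a set $\Delta$ of sentences in $\mathit{HT}^{\mathbb Z}_\#$ iff it is satisfied by every valuation, over an elementary extension of $T$, that satisfies $\Delta$.*

*Proof.* (a) Fandinno and Lifschitz (2025, Theorem 4 and Appendix B.5) prove that two programs are strongly equivalent iff their translations are equivalent in all standard HT-interpretations. By the description above, these interpretations are the valuations over $T$, with $\mathit{Start}$ omitted.

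(b) The axioms other than $\mathit{Std}$ hold for every valuation over every domain, and the inference rules preserve satisfaction. This gives the only-if part.

For the converse we use Theorem 4 of Fandinno and Lifschitz (2023). It concerns the system $\mathit{SQHT}^\omega$ for a countable many-sorted signature. This is intuitionistic logic with the two here-and-there schemas, excluded middle for equality and extensional predicates (here, comparisons), and an ω-rule for each sort. The theorem says that a sentence is derivable from a set of sentences iff it holds in all HT-models of that set in which each element of each sort is named by a ground term of that sort.

Add to $\sigma_2$ countably infinitely many new constants of the sort *general*. Consider a model of $\mathit{Std}$, the counting axioms and $\Delta$ in which all elements are named in this sense. It is countable and has standard integers. So its restriction to $\sigma_2$ is isomorphic to a valuation over an elementary extension of $T$. Our sentence is therefore derivable from these axioms in $\mathit{SQHT}^\omega$ for the larger signature.

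We claim that every sequent of this derivation becomes derivable from $\Delta$ in $\mathit{HT}^{\mathbb Z}_\#$ when its new constants are replaced by distinct fresh variables. The choice of variables is immaterial, since a sequent is interderivable with the universal closure of the corresponding implication.

The proof is by induction. Axioms become axioms or consequences of $\mathit{Std}$. An application of a finitary rule remains an application of that rule. So does an application of Henkin's rule, whose premises contain the same new constants as its conclusion. For the general ω-rule, take the premise for a new constant that does not occur in the conclusion, and apply $\forall$-introduction. ∎

### A.2 Two lemmas on programs

**Lemma 2.** *Let $D\subseteq U$ be domains containing the constants of a safe program $\Pi$. A valuation over $D$ satisfies $\tau^*\Pi$ over $D$ iff it satisfies $\tau^*\Pi$ over $U$.*

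*Proof.* Arguments of true atoms belong to $D$. So do the values of a term whose variables have values in $D$. If $\mathit{count}\{\mathbf X:\mathbf L\}=y$ holds, then $0\le y\le n$ for some integer $n$, so $y$ is an integer. Hence, if a body is true over $U$ in either world, all global variables have values in $D$. For such values, the same reasoning applies to the local variables of each aggregate element. Thus the element has the same solutions over $D$ and over $U$, and the body and head have the same truth values. ∎

A *model* of a set of constraints is a total valuation satisfying its translation. Satisfaction of a constraint depends only on the there-world. So a set of constraints is equivalent to $\Pi_\bot$ over $U$ iff it has no model over $U$. The next lemma names subformulas as in the clause form translation of Plaisted and Greenbaum (1986).

**Lemma 3.** *From a sentence $F$ over $\sigma_0$ one can compute a safe set of constraints $\Pi_F$, with new predicates including $d/1$, such that for every domain $U$ containing the constants of $F$:*

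*(a) in every model of $\Pi_F$ over $U$, the extent of $d$ is a domain over which $F$ is classically true;*

*(b) every classical model of $F$ over $U$ becomes a model of $\Pi_F$ when $d$ is interpreted as $U$ and the other new predicates are given first-order definitions computable from $F$.*

*Proof.* Rewrite $F$ in negation normal form, with general variables only, and with atomic formulas of the forms $p(\mathbf X)$, $X\prec Y$, $X=c$, $Z=|X|$ and $Z=X\ \mathit{op}\ Y$. The last two are read as false for non-integer arguments, and integer quantifiers are relativized by $\exists Z(Z=|X|)$. Each such atomic formula $A$ is also an MGC atom or comparison with the same meaning.

For each subformula $G$, let $r_G$ be an atom with a new predicate whose arguments are the free variables of $G$. Include the following constraints.

| $G$ | Constraints |
|---|---|
| $A$ | $\leftarrow r_G\land\mathit{count}\{W:d(W)\land A\}\le0$, with $W$ fresh |
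| $\neg A$ | $\leftarrow r_G\land A$ |
| $G_1\land G_2$ | $\leftarrow r_G\land\mathit{not}\ r_{G_i}$, for $i=1,2$ |
| $G_1\lor G_2$ | $\leftarrow r_G\land\mathit{not}\ r_{G_1}\land\mathit{not}\ r_{G_2}$ |
| $\forall W\,G_1$ | $\leftarrow r_G\land d(W)\land\mathit{not}\ r_{G_1}$ |
| $\exists W\,G_1$ | $\leftarrow r_G\land\mathit{count}\{W:d(W)\land r_{G_1}\}\le0$ |

Add $\leftarrow\mathit{not}\ r_F$, the two constraints $\leftarrow d(X)\land\mathit{not}\ d(X\pm1)$, and $\leftarrow\mathit{not}\ d(c)$ for $c=0$ and for each constant $c$ of $F$. All these rules are safe.

In a model, the extent $D$ of $d$ contains $\mathbb Z$ and the constants of $F$. By induction on $G$, for arguments from $D$, the atom $r_G$ implies that $G$ is true over $D$. This gives (a). For (b), define each $r_G$ by $G$. ∎

Let $\Pi_F^+$ be $\Pi_F$ together with $\leftarrow\mathit{not}\ d(X)$. By Lemma 3, it has a model over $U$ iff $F$ is classically satisfiable over $U$.

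### A.3 Proof of Theorem 1

Let $\Pi_1,\Pi_2$ have no upper bounds. Suppose that a valuation over an elementary extension $U$ satisfies $\tau^*\Pi_1$ but not $\tau^*\Pi_2$. By Lemma 1, it suffices to find such a valuation over $T$.

Some instance of a rule of $\Pi_2$ has a true body and a false head in one of the worlds. Each lower bound in that body is witnessed by finitely many values of local variables. Let $C$ be the finite set of non-integers among these values, the values of the global variables, and the constants of the two programs.

The set $C$ cuts $U^-$ and $U^+$ into finitely many intervals. The order of its elements, their equalities with the constants of the programs, and the sizes of the finite intervals among these are first-order conditions. By elementarity, there is an order embedding $f:C\cup\mathbb Z\to T$ that fixes the integers and the constants of the programs, and preserves those sizes.

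For every finite $S$ with $f(C)\subseteq S\subseteq T\setminus\mathbb Z$, the inverse of $f$ extends to an order embedding $g_S:S\cup\mathbb Z\to U$. Indeed, each interval cut out by $C$ either has the same size as its counterpart in $T$ or is infinite.

Choose an ultrafilter on the family of these sets $S$ that contains $\{S:t\in S\}$ for every $t\in T\setminus\mathbb Z$. Define a valuation over $T$ by making $p(\mathbf t)$ true in a world iff $p(g_S\mathbf t)$ is true in that world for almost all $S$.

Terms have finitely many values, and their evaluation commutes with $g_S$. Hence an instance of a literal, comparison or head is true in a world iff almost all its images are. If an instance of a lower bound is true, then almost all its images are true, because it has finitely many witnesses and $g_S$ is injective. It follows that the new valuation satisfies $\tau^*\Pi_1$.

Since $g_Sf$ is the identity on $C\cup\mathbb Z$, the map $f$ carries the violated instance, with its witnesses, to a violated instance. So the new valuation does not satisfy $\tau^*\Pi_2$. ∎

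### A.4 Tame and wild orders

**Lemma 4.** *For a countable linear order $L$, the following are equivalent:*

1. *$L$ is tame;*
2. *the intervals of $L$ have finitely many first-order theories;*
3. *the countable models of some sentence are exactly the orders isomorphic to $L$;*
4. *every countable order elementarily equivalent to $L$ is isomorphic to $L$.*

*Proof.* Clearly 1 implies 2, and 3 implies 4. Assume 4. By the Ryll-Nardzewski theorem, or trivially if $L$ is finite, $L$ realizes finitely many types of pairs. The theory of an interval is determined by the type of its endpoints, so 2 follows.

Assume 2. Choose pairwise inconsistent sentences $\chi_1,\dots,\chi_m$, one from each theory of an interval. A point $x\in(a,b)$ has *kind* $(j,k)$ if $(a,x)\models\chi_j$ and $(x,b)\models\chi_k$. All intervals of $L$ satisfying $\chi_i$ have the same set $S_i$ of kinds of points. Let $\theta$ say that the structure is a linear order satisfying the same $\chi_i$ as $L$, and that every interval satisfies some $\chi_i$ and has $S_i$ as its set of kinds.

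Given two models of $\theta$, consider the finite order-preserving maps between them under which corresponding intervals satisfy the same $\chi_i$. These maps form a back-and-forth system. This proves 3.

Finally, if $L$ satisfies 2, then so does each of its intervals. Each interval then satisfies 4, and 1 follows. ∎

**Lemma 5.** *Every wild order has points $a_i<b_i$, for $i\in\mathbb N$, such that the sets $[a_i,b_i]$ are pairwise disjoint and the intervals $(a_i,b_i)$ are pairwise non-isomorphic.*

*Proof.* We use three facts.

(i) An interval of a tame order is tame.

(ii) The sum of two tame orders is tame. Indeed, each of its intervals is an interval of one summand or a sum of intervals of the two.

(iii) A wild order has infinitely many non-isomorphic bounded intervals. To prove this, suppose that a countable order has only finitely many. If it has a greatest element, then each nonempty interval $(a,+\infty)$ with $a$ in the order is a bounded interval followed by a point. Otherwise, Ramsey's theorem gives a cofinal sequence $c_0<c_1<\cdots$ such that all $(c_i,c_j)$, for $i<j$, are isomorphic to one order $B$. Then each such $(a,+\infty)$ is a bounded interval followed by $(1+B)\cdot\omega$. In both cases these intervals have finitely many types. The same holds for the intervals $(-\infty,b)$, so the order is tame.

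*Claim:* If $K$ is wild and $\mathcal F$ is a finite set of order types, then there are $a<b$ in $K$ and a wild convex set $K'\subseteq K$ such that the type of $(a,b)$ is not in $\mathcal F$ and $K'$ is disjoint from $[a,b]$.

*Case 1:* $K$ has two disjoint wild convex subsets. Choose $a,b$ in one of them by (iii), and let $K'$ be the other.

*Case 2:* it does not. Let $K_1$ be the set of $x\in K$ such that $(-\infty,x)$ is tame. By (i), this is an initial segment. Let $K_2$ be its complement. For $x\in K_2$, the interval $(x,+\infty)$ is tame by the case assumption. So all bounded intervals of $K_1$ and of $K_2$ are tame.

By (ii), some $K_j$ is wild. Choose $a,b\in K_j$ by (iii). Since $(a,b)$ is tame, (ii) shows that the part of $K_j$ below $a$ or the part above $b$ is wild. Take that part as $K'$.

To prove the lemma, apply the claim repeatedly, each time passing to $K'$ and adding the type of $(a,b)$ to $\mathcal F$. ∎

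### A.5 Proof of Theorem 2

*Tame case.* Let $U$ be an elementary extension of $T$. The constants of two given programs cut $T^-$ and $T^+$ into tame intervals. The corresponding intervals of $U^-$ and $U^+$ are elementarily equivalent to them, and hence isomorphic to them by Lemma 4. So there is an isomorphism from $U$ to $T$ that fixes the integers and these constants. Programs equivalent over $T$ are therefore equivalent over $U$. Completeness follows by Lemma 1.

*Wild case.* The proof has three parts.

*Part 1: Two programs.* Call a domain $U$ *uniform* if the following holds for all $(a,b)$ and $(c,d)$, each a bounded interval of $U^-$ or of $U^+$:

> if $(a,b)\equiv(c,d)$ and $x\in(a,b)$, then $(a,x)\equiv(c,y)$ and $(x,b)\equiv(y,d)$ for some $y\in(c,d)$.

In a uniform domain, any two such intervals that are elementarily equivalent are isomorphic, by the back-and-forth argument.

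Let $G$ stand for $e(N,A,X,C,Y)\land e(N,X,B,Y,D)$. Let $E$ be the conjunction of the universal closures of $e(0,A,B,C,D)$ and

$$
\begin{aligned}
N\ge0\to\big(e(N+1,A,B,C,D)\leftrightarrow{}&\forall X\in(A,B)\,\exists Y\in(C,D)\,G\\
{}\land{}&\forall Y\in(C,D)\,\exists X\in(A,B)\,G\big).
\end{aligned}
$$

This is the recursion describing the Ehrenfeucht–Fraïssé game on two linear orders (Rosenstein 1982, Chapter 6). The sentence $E$ is classically satisfiable over every domain. In each of its models, for $a<b$ and $c<d$,

$$(a,b)\equiv(c,d)\quad\text{iff}\quad\forall N(N\ge0\to e(N,a,b,c,d)).$$

Substituting this formula for $\equiv$ in the definition of uniformity gives a sentence $H$ over $\sigma_0$. Then $\Pi^+_{E\land H}$ has a model over $U$ iff $U$ is uniform, and $\Pi^+_{E\land\neg H}$ has a model over $U$ iff $U$ is not uniform. Neither program depends on the order of $T$.

One of these programs has no model over $T$, and so is strongly equivalent to $\Pi_\bot$. By Lemma 1, it remains to show that $T$ has both a uniform and a non-uniform elementary extension.

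*Part 2: A uniform extension.* Take $(a,b)\equiv(c,d)$ and $x\in(a,b)$. The requirements on $y$ form a set of formulas with parameters $c,d$. This set is finitely satisfiable. Indeed, if $(a,x)\models\varphi$ and $(x,b)\models\psi$, then the sentence "some point has $\varphi$ true on its left and $\psi$ true on its right" holds in $(a,b)$, and hence in $(c,d)$.

There are countably many choices of $a,b,c,d,x$. So all the corresponding sets of formulas are realized in one countable elementary extension. Repeat this step $\omega$ times and take the union. Elementary extensions preserve the theories of intervals with given endpoints, so the union is uniform.

*Part 3: A non-uniform extension.* Let $L$ be a wild order among $T^-,T^+$, and take the intervals $(a_i,b_i)$ from Lemma 5. Fix a nonprincipal ultrafilter on $\mathbb N$. Let $Q$ be the complete theory consisting of the sentences true in almost all these intervals.

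The theory $Q$ has two non-isomorphic countable models. Otherwise, by Lemma 4, one sentence of $Q$ would characterize its countable model, and infinitely many of the intervals $(a_i,b_i)$ would be isomorphic.

There is a countable elementary extension $L'$ of $L$ with points $a<b$ and $c<d$ such that

- $(a,b)$ and $(c,d)$ are models of $Q$, and
- $[a,b]$ is disjoint from $[c,d]$ and from $L$.

This follows by compactness. Any finite part of $Q$ holds in infinitely many $(a_i,b_i)$, and any finite subset of $L$ meets only finitely many $[a_i,b_i]$.

Form $L''$ from $L'$ by replacing $(a,b)$ with a countable model of $Q$ that is not isomorphic to $(c,d)$. No element of $L$ is removed. By the composition theorem, $L''$ and $L'$ satisfy the same sentences with parameters from $L$. Thus replacing $L$ by $L''$ in $T$ gives an elementary extension. In it, $(a,b)$ and $(c,d)$ are elementarily equivalent but not isomorphic, so it is not uniform. ∎

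### A.6 Proof of Theorem 3

*If.* Let $\Pi_1,\Pi_2$ be safe and strongly equivalent, and let $U$ be an elementary extension of $T$. The constants of the programs cut $T^-$ and $T^+$ into intervals. The finite ones gain no elements in $U$. Each infinite one contains a copy of $\mathbb Q$, and hence of every countable order.

So $U$ is isomorphic to a domain $D\subseteq T$ by a map that fixes the integers and those constants. By Lemma 2, the programs are equivalent over $D$, and hence over $U$. Apply Lemma 1.

*Only if.* Let $J$ be an infinite interval of $T^-$ or $T^+$ with no copy of $\mathbb Q$. It is defined by comparisons with its endpoints, if any, together with $\forall N(X<N)$ or $\forall N(N<X)$. Let $F$ say that the extent of $p/1$ lies in this interval, has at least two elements, and is densely ordered.

This sentence is not satisfiable over any domain $D\subseteq T$. By Lemma 3(a), the safe program $\Pi_F$ is strongly equivalent to $\Pi_\bot$. Since $J$ is infinite, compactness gives an elementary extension in which the corresponding interval contains a copy of $\mathbb Q$. By Lemma 3(b), $\Pi_F$ has a model over that extension. By Lemma 1, the equivalence is not provable. ∎

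### A.7 Proof of Theorem 4

Over any domain, $\mathit{Fin}_k$ says that each point satisfying $P_k$ is reached from a point satisfying $P_{k+1}$ by finitely many steps upward within $P_k$. Let $U$ be an elementary extension of $T$ that satisfies the added axiom. By Lemma 1, completeness follows if $U$ is isomorphic to $T$ by a map fixing the integers and any given finite set of terms.

(a) In $T$, the formula $P_1$ defines the first points of the blocks, so $\mathit{Fin}_0$ is sound. By elementarity, each point of $U^+$ has an immediate successor. Also, the points satisfying $P_1$ in $U$ form a dense order with the same least point as in $T$ and no greatest point.

By $\mathit{Fin}_0$, the order $U^+$ is the sum of blocks of type $\omega$ beginning at these points. Every block of $T^+$ is one of them. Cantor's back-and-forth argument gives an isomorphism between the two orders of blocks that fixes any finitely many given blocks. It induces the required map.

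(b) In $T$, the formula $P_k$ defines the terms whose positions in $T^+$ have the form $\omega^k\cdot\beta$. So the axiom is sound, and only the first term of $T^+$ satisfies $P_n$.

We show by downward induction on $k$ that every $x\in U$ satisfying $P_k$ belongs to $T$. For $k=n$ this follows by elementarity. For $k<n$, the axiom $\mathit{Fin}_k$ and the induction hypothesis give $y\in T$ and $m\in\mathbb N$ such that $x$ is $m$ steps above $y$ within $P_k$. This is a first-order definition of $x$ with a parameter from $T$, so $x\in T$. The case $k=0$ gives $U=T$. ∎

### A.8 Proof of Theorem 5

**Lemma 6.** *There is an algorithm that, given as an oracle any sequence of linear orders $\prec_s$ on $\{0,\dots,s\}$, computes a linear order $\Phi$ on $\mathbb N$. If the sequence converges pointwise to an order $A$, then $A$ embeds in $\Phi$, and $\Phi$ embeds in $\omega\cdot(1+A)$.*

*Proof.* We add one point at each stage. The first point $b_{-1}$ is always least and always marked. Before stage $s$ there are further marked points $b_0,\dots,b_{k-1}$, with $k\le s$.

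At stage $s$, take the greatest $j\le k$ such that the order of $b_0,\dots,b_{j-1}$ agrees with $\prec_s$. Unmark $b_j,\dots,b_{k-1}$. Insert a new marked point $b_j$ so that the order of $b_0,\dots,b_j$ agrees with $\prec_s$, placing it immediately before a marked point other than $b_{-1}$, or at the right end.

Assume convergence. By induction on $j$, each $b_j$ is eventually permanent. The permanent points have order type $1+A$.

Call the nearest marked point at or to the left of $x$ the *anchor* of $x$. No point is ever inserted between $x$ and its current anchor. The anchor changes only when it is unmarked, and then the new anchor has a smaller index. So eventually the anchor of $x$ is permanent, and its distance from $x$ is a fixed finite number. The final anchor and this distance give the embedding into $\omega\cdot(1+A)$. ∎

**Lemma 7.** *Let $B$ be recursively enumerable relative to true arithmetic. Suppose that $B$ contains every index of a decidable linear order on $\mathbb N$ that is not a well-order. Then $B$ contains an index of a well-order of type less than $\omega^\omega$.*

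*Proof.* True arithmetic is Turing equivalent to the join of the jumps $\emptyset^{(n)}$. Let $B_n$ consist of the numbers enumerated into $B$ within $n$ steps and before any query to a jump above the $n$-th. Then $B=\bigcup_nB_n$, and $B_n$ is decidable in $\emptyset^{(n)}$ uniformly in $n$.

For an oracle program $i$, let $R_n$ be the possibly partial binary relation that it computes with parameter $n$ and oracle $\emptyset^{(n)}$. Let $e$ be an index of $R_0$, computed from $i$.

With oracle $\emptyset^{(n)}$ we approximate $R_{n+1}$ as follows. Run $i$ for $s$ steps on all pairs from $\{0,\dots,s\}$, using the $s$-step approximation to $\emptyset^{(n+1)}$. Take the longest initial segment of $\{0,\dots,s\}$ on which the answers define a linear order, and put the remaining numbers on top. This always produces a sequence of linear orders. If $R_{n+1}$ is a linear order on $\mathbb N$, the sequence converges to it. Let $\Phi_n$ be the output of Lemma 6 on this sequence.

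By the recursion theorem, we can choose $i$ so that, for all $n$,

$$
R_n=\begin{cases}\omega&\text{if }e\in B_n,\\ \Phi_n+1&\text{otherwise,}\end{cases}
$$

with both orders presented on $\mathbb N$. The right-hand side is a linear order for every $i$. So all $R_n$ are linear orders, and the approximations converge.

Suppose that $e\notin B$. Then every $R_n$ has a greatest point, and $R_{n+1}$ embeds in $R_n$ below that point. The images of these greatest points form an infinite descending sequence in $R_0$. By the assumption on $B$, we get $e\in B$, a contradiction.

So there is a least $n$ with $e\in B_n$. Then $R_n$ has type $\omega$, and for $k<n$ the order $R_k$ embeds in $\omega\cdot(1+R_{k+1})+1$. Hence $R_0$ is a well-order of type less than $\omega^\omega$, and its index $e$ belongs to $B$. ∎

*Proof of the theorem.* Assume that $\mathit{HT}^{\mathbb Z}_\#+\Delta$ is complete for safe programs. Let $e$ be an index of a decidable strict linear order $R$ on $\mathbb N$, and let $\rho_e(M,N)$ be an arithmetical formula defining it. Let $F_e$ be the conjunction of

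$$
\begin{aligned}
&\forall N\big(N\ge0\to\exists X(P_0(X)\land p(N,X))\big),\\
&\forall MNXY\big(p(M,X)\land p(N,Y)\land\rho_e(M,N)\to X<Y\big).
\end{aligned}
$$

We define a total valuation $I_e$ over the domain $\mathbb Z+R+T^+$. The predicate $p$ relates each $n\in\mathbb N$ to its copy in $R$, so that $F_e$ is true. The new predicates of $\Pi_{F_e}$ are interpreted as in Lemma 3(b), and all other program predicates are empty.

Constants from $T^+$ receive special treatment. For each $\beta<\omega^\omega$ there is a formula $\delta_\beta(x)$ in the language of order that says, in any well-order, that $x$ has position $\beta$. It is computable from the Cantor normal form $\omega^km_k+\dots+m_0$ of $\beta$. Start at the least point, take $m_k$ steps among the multiples of $\omega^k$, and so on. The multiples are defined as in the formulas $P_k$.

If a term $t$ has position $\beta<\omega^\omega$ in $T^+$ and exactly one point of $R+T^+$ satisfies $\delta_\beta$, then $t$ denotes that point in $I_e$. In all other cases $t$ denotes itself. The counting predicates are determined by the counting axioms, as before. Since the only object constants of $\Pi_{F_e}$ are integers, $I_e$ satisfies $\tau^*\Pi_{F_e}$.

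Let $B$ be the set of indices $e$ of decidable linear orders on $\mathbb N$ such that $I_e$ falsifies some member of $\mathit{Std}\cup\Delta$.

*Claim 1: $B$ is recursively enumerable relative to true arithmetic.* Being an index of a linear order is an arithmetical property. The domain, order and program predicates of $I_e$ have arithmetical definitions computable from $e$.

With true arithmetic as an oracle, we can also find the denotation of any constant $t\in T^+$. Compare $t$ with the term at position $\omega^\omega$, if there is one. If the position of $t$ is smaller, search for the $\beta$ such that $T^+\models\delta_\beta(t)$, and then evaluate $\delta_\beta$ in $R+T^+$.

Once the constants in $F$ are evaluated, the counting predicates for $F$ are arithmetical too, by coding finite sequences. So truth in $I_e$ is decidable relative to true arithmetic, uniformly in $e$. Since $\mathit{Std}\cup\Delta$ is enumerable relative to the same oracle, the claim follows.

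*Claim 2: if $R$ is a well-order of type less than $\omega^\omega$, then $e\notin B$.* In this case $R+\omega^\omega\cong\omega^\omega$, so $R+T^+\cong T^+$. The isomorphism sends the denotation of each constant to that constant. For positions below $\omega^\omega$ this follows from the choice of $\delta_\beta$. Larger positions are unchanged by adding $R$ on the left. Thus $I_e$ is isomorphic to a valuation over $T$, and it satisfies $\mathit{Std}$ and the sound set $\Delta$.

*Claim 3: if $R$ is not a well-order, then $e\in B$.* Since $T^+$ is well-ordered, $F_e$ is not satisfiable over any domain $D\subseteq T$. By Lemma 3(a), the safe program $\Pi_{F_e}$ is strongly equivalent to $\Pi_\bot$. By our assumption, $\tau^*\Pi_{F_e}\leftrightarrow\tau^*\Pi_\bot$ is derivable from $\Delta$. This sentence is false in $I_e$. The integers of $I_e$ are standard, so the inference rules and all axioms outside $\mathit{Std}\cup\Delta$ are sound for it. Hence it falsifies a member of $\mathit{Std}\cup\Delta$.

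The three claims contradict Lemma 7. ∎
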